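# A Short Convergence Proof for an Implicit Extragradient Method for Hierarchical Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The implicit extragradient method of Yao and Liou selects a solution of a variational inequality $\mathrm{VI}(C,A)$ in a real Hilbert space. They proved that if $A$ is $\alpha$-inverse strongly monotone, $f$ is a contraction, the step size lies in $(0,2\alpha)$, and the hierarchical problem $\mathrm{HVI}(C,A,f)$ is solvable, then the method converges strongly to the unique solution of that problem. In this paper, we derive their theorem, under the same hypotheses, from a single estimate. The proof needs no bound on the distance between the two half-steps and no theory of maximal monotone or averaged operators. The minimum-norm case $f=0$ is included.

## 1. Introduction

Given a nonempty closed convex subset $C$ of a real Hilbert space $H$ and a mapping $A:C\to H$, a variational inequality asks for a point $u\in C$ with

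$$\langle Au,v-u\rangle\ge 0,\quad \forall v\in C. \tag{1.1}$$

We write $\mathrm{VI}(C,A)$ for the set of such points. A classical way to compute one is Korpelevich's extragradient method [1], which takes two projected steps per iteration. When (1.1) has many solutions, a contraction $f:C\to H$ selects one through the hierarchical problem $\mathrm{HVI}(C,A,f)$:

$$z\in \mathrm{VI}(C,A),\qquad \langle z-f(z),w-z\rangle\ge 0,\quad \forall w\in \mathrm{VI}(C,A). \tag{1.2}$$

For inverse strongly monotone $A$, Yao and Liou [2] introduced the implicit scheme (3.1) below, with half-steps $y_t$ and $x_t$, and proved that it converges strongly to the solution of (1.2). Their proof makes four successive estimates. These give boundedness, convergence of $Ax_t$, the relation $\|x_t-y_t\|\to0$, and a bound that turns weak convergence into strong convergence. It then uses the maximal monotonicity of $A+N_C$, where $N_C$ is the normal cone, and Minty's dual variational inequality.

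Standard tools shorten that proof. Put $T=P_C(I-\lambda A)$, where $P_C$ is the metric projection and $\lambda$ is the step size. One can follow the arguments of Browder [3], Moudafi [4], and Xu [5], using the averagedness of $T$ to get $\|x_t-y_t\|\to0$ and then the demiclosedness principle; see [6] for both tools. Alternatively, one can regard $y_t$ as a regularization path of the kind studied in [7]. This moves the limit argument into a quoted theorem, and one must still show that $T^2$ and $T$ have the same fixed points.

The purpose of this paper is to remove these intermediate steps. We test the projection defining $y_t$ once, at a solution of (1.2), and keep two nonnegative terms that are discarded in [2, (3.17)]. The resulting inequality (3.7) gives boundedness, identifies the weak cluster points, and forces strong convergence. The difference $x_t-y_t$ never appears.

Two ingredients come from earlier work. The passage from weak to strong convergence is the one used in [3, 5], and (3.7) without its second term is [2, (3.18)]. The short argument that identifies a weak limit from the two retained terms appears in Sulaver [8, proof of Corollary 3.2(2)], for an explicit resolvent iteration. It reflects the paramonotonicity of $A$; compare [9, Section 5]. Our contribution is the observation that, for the scheme (3.1), one computation supplies everything these two arguments need.

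## 2. Preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. The mapping $A:C\to H$ is $\alpha$-inverse strongly monotone with $\alpha>0$, and $f:C\to H$ is a $\rho$-contraction with $0\le\rho<1$. That is, for all $u,v\in C$,

$$\alpha\|Au-Av\|^2\le\langle Au-Av,u-v\rangle, \tag{2.1}$$

$$\|f(u)-f(v)\|\le\rho\|u-v\|. \tag{2.2}$$

The metric projection $P_C$ is nonexpansive, and $P_Cu$ is the only point $p\in C$ such that $\langle u-p,v-p\rangle\le0$ for all $v\in C$. We use this inequality in the form

$$\|P_Cu-v\|^2\le\langle u-v,P_Cu-v\rangle,\quad \forall u\in H,\ v\in C. \tag{2.3}$$

Fix $\lambda\in(0,2\alpha)$, and put $S=I-\lambda A$ and $\kappa=\lambda(2\alpha-\lambda)>0$. The characterization of $P_C$ shows that a point $z\in C$ lies in $\mathrm{VI}(C,A)$ exactly when $z=P_CSz$. Expanding the square and using (2.1), as in [10], we get for $u,v\in C$

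$$
\begin{aligned}
\|Su-Sv\|^2&=\|u-v\|^2-2\lambda\langle Au-Av,u-v\rangle+\lambda^2\|Au-Av\|^2\\
&\le\|u-v\|^2-\kappa\|Au-Av\|^2.
\end{aligned}\tag{2.4}
$$

In particular, $S$ is nonexpansive.

The only other results we use are Banach's contraction principle and the fact that a bounded sequence in $C$ has a subsequence converging weakly to a point of $C$.

## 3. Main Result

We now recall the method of [2] and prove its convergence.

**Algorithm 1** (see [2]). With $C$, $A$, $f$, and $S=I-\lambda A$ as in Section 2, let $x_t,y_t\in C$ be given, for each $t\in(0,1)$, by

$$y_t=P_C\big[tf(x_t)+(1-t)Sx_t\big],\qquad x_t=P_CSy_t. \tag{3.1}$$

*Remark 3.1.* Since $P_C$ and $S$ are nonexpansive, the self-mapping $x\mapsto P_CSP_C[tf(x)+(1-t)Sx]$ of $C$ has Lipschitz constant at most $t\rho+1-t<1$. Hence (3.1) has exactly one solution for each $t$.

**Theorem 3.2** (Yao and Liou [2]). *Let $A:C\to H$ be $\alpha$-inverse strongly monotone, let $f:C\to H$ be a $\rho$-contraction, and let $0<\lambda<2\alpha$. If $\mathrm{HVI}(C,A,f)$ has a solution $z$, then it has no other, and the nets in (3.1) satisfy $x_t\to z$ and $y_t\to z$ in norm as $t\to0^+$. When $f=0$, the limit is the element of $\mathrm{VI}(C,A)$ of minimum norm.*

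*Proof.* Put

$$d_t=y_t-z,\qquad g_t=\frac{\kappa}{2}\|Ay_t-Az\|^2+\lambda\langle Az,d_t\rangle. \tag{3.2}$$

Both terms of $g_t$ are nonnegative, because $z\in\mathrm{VI}(C,A)$ and $y_t\in C$. Since $x_t=P_CSy_t$ and $z=P_CSz$, nonexpansiveness gives

$$\|Sx_t-Sz\|\le\|x_t-z\|\le\|Sy_t-Sz\|\le\|d_t\|. \tag{3.3}$$

Apply (2.3), with $v=z$, to the projection defining $y_t$:

$$\|d_t\|^2\le t\langle f(x_t)-z,d_t\rangle+(1-t)\langle Sx_t-z,d_t\rangle. \tag{3.4}$$

By (2.2) and (3.3), the first inner product satisfies

$$\langle f(x_t)-z,d_t\rangle\le\rho\|d_t\|^2+\langle f(z)-z,d_t\rangle. \tag{3.5}$$

By $\langle a,b\rangle\le\frac12\|a\|^2+\frac12\|b\|^2$, (3.3), and (2.4), the second satisfies

$$
\begin{aligned}
\langle Sx_t-z,d_t\rangle&=\langle Sx_t-Sz,d_t\rangle-\lambda\langle Az,d_t\rangle\\
&\le\tfrac12\|Sy_t-Sz\|^2+\tfrac12\|d_t\|^2-\lambda\langle Az,d_t\rangle\\
&\le\|d_t\|^2-g_t.
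\end{aligned}\tag{3.6}
$$

Substituting both bounds in (3.4) and dividing by $t$, we obtain

$$(1-\rho)\|d_t\|^2+\frac{1-t}{t}\,g_t\le\langle f(z)-z,d_t\rangle. \tag{3.7}$$

It follows that $\|d_t\|\le\|f(z)-z\|/(1-\rho)$. The right side of (3.7) is therefore bounded, so $g_t\to0$ as $t\to0^+$.

Take any sequence $t_n\to0^+$. After passing to a subsequence, $y_n:=y_{t_n}$ converges weakly to some $w\in C$. Both terms of $g_{t_n}$ tend to zero, so $Ay_n\to Az$ in norm and $\langle Az,w-z\rangle=0$. By (2.1),

$$\alpha\|Ay_n-Aw\|^2\le\langle Ay_n-Aw,y_n-w\rangle\longrightarrow0, \tag{3.8}$$

since the first factor converges in norm and the second converges weakly to zero. Thus $Aw=Az$, and

$$\langle Aw,v-w\rangle=\langle Az,v-z\rangle\ge0,\quad\forall v\in C. \tag{3.9}$$

So $w\in\mathrm{VI}(C,A)$, and (3.7) and (1.2) give

$$(1-\rho)\limsup_{n\to\infty}\|y_n-z\|^2\le\langle f(z)-z,w-z\rangle\le0. \tag{3.10}$$

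Every sequence $t_n\to0^+$ thus has a subsequence along which $y_{t_n}\to z$. Hence $y_t\to z$, and $x_t\to z$ by (3.3).

The nets do not depend on which solution $z$ was chosen, so the solution is unique. If $f=0$, then (1.2) reads $\langle z,w-z\rangle\ge0$ for all $w\in\mathrm{VI}(C,A)$. This gives $\|w\|^2\ge\|z\|^2+\|w-z\|^2$, so $z$ is the unique element of minimum norm. $\square$

*Remark 3.3.* The following observations are not needed for the proof.

(1) The solvability hypothesis is equivalent to $\mathrm{VI}(C,A)\ne\emptyset$, by a standard argument. The set $K=\mathrm{VI}(C,A)$ consists of the fixed points of the nonexpansive mapping $T=P_CS$, so

$$K=\{u\in C:\|Tv-u\|^2\le\|v-u\|^2\ \text{for all }v\in C\}, \tag{3.11}$$

where the inclusion $\supseteq$ follows by taking $v=u$. Each inequality is affine in $u$, so $K$ is closed and convex. If $K\ne\emptyset$, the contraction $P_Kf$ has a fixed point in $K$, and this point solves (1.2).

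(2) Since $d_t\to0$, inequality (3.7) also gives $g_t=o(t)$. Hence $\|Ay_t-Az\|=o(\sqrt t)$ and $\langle Az,y_t-z\rangle=o(t)$.

(3) The condition $\lambda<2\alpha$ enters only through $\kappa>0$, and the theorem fails for $\lambda=2\alpha$. Take $C=H=\mathbb R$, $A=I$, $\alpha=1$, $\lambda=2$, and $f\equiv1$. Then $y_t=1$ and $x_t=-1$ for every $t$, whereas $\mathrm{VI}(C,A)=\{0\}$.
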